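# Period Doubling in Serial Monopoly with Quasi-patient Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In serial monopoly, each block producer posts the price that maximizes its own revenue, and unserved transactions wait for later blocks. Nisan [12] showed that prices fluctuate forever when users are patient. Penna and Schneider [14] bounded these fluctuations for *quasi-patient* users, where a fraction $\delta\in(0,1)$ of the pending transactions survives each round. We ask whether these prices ever settle into a cycle.

We consider demand curves whose revenue function has a continuous negative second derivative below the monopolist price. If demand is also differentiable at that price and no block is full, then for *every* $\delta\in(0,1)$ the prices approach no cycle. Instead they follow an infinite period-doubling cascade: each new lowest price eventually arrives at exactly twice the time of the previous one. A bid that exceeds the minimum admission price by a small $\xi$ then waits $\Theta(\log(1/\xi))$ blocks in the worst case. For arbitrary block sizes there are just two other possibilities, an exact cycle and a saturated regime that requires an exact numerical coincidence. Both occur. For linear demand, the cascade gives a product formula for the minimum admission price. In particular, the value $0.363$ observed experimentally in [14] is the transcendental number $\frac14\prod_{i\ge0}(1+2^{-2^i-1})$.

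## 1 Introduction

The monopolistic fee mechanism of Lavi, Sattath and Zohar [9] lets the producer of a block choose one price, which every included transaction pays. Its purpose is to protect fee revenue when blocks are so large that users need not compete for space.

Repeating this mechanism creates a dynamical system. A high price leaves cheap transactions in the mempool. They accumulate until some producer finds it profitable to cut the price and serve them, after which the price can rise again. Nisan [12] proved that this causes permanent fluctuations even when the same demand arrives in every round. Penna and Schneider [14] let pending transactions expire at rate $1-\delta$ and studied the *minimum admission price*, the threshold above which a bid is sure to be reached.

These results describe the range of the prices, but not the order in which they are posted. With expiring transactions there is a natural guess. The mempool is bounded and forgets its past at a geometric rate, so one expects convergence to a cycle. We show that, for smooth demand with concave revenue, this guess fails in the large-block regime for which the mechanism was designed.

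### 1.1 Our Contributions

We study the following questions.

> *Does serial monopoly with quasi-patient users settle into a cycle? If not, which sequence of prices does it produce, and how long does a given bid wait?*

Call a block a *record* if its price is lower than all earlier prices. The first result below holds for every continuous demand curve in our model. The others assume that revenue has a continuous negative second derivative below the monopolist price.

- *Prices replay their own beginning.* After each record, the dynamics repeats its initial segment exactly, until the next record (Proposition 1).
- *There are three regimes.* For every block size and every $\delta\in(0,1)$, the prices are exactly periodic, or the record times eventually double, or infinitely many record blocks are full. The last case forces one of two explicit equalities (Theorem 1).
- *Large blocks give period doubling.* If no block is full and demand has no kink at the monopolist price, then doubling is the only possibility (Corollary 1). For some $T$, the price of block $mT$ depends only on the largest power of two dividing $m$, and all other prices have period $T$. This determines the waiting times (Theorem 2).
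- *Linear demand is solvable.* In the doubling regime, the minimum admission price is an infinite product, and it is transcendental for algebraic parameters. For the running example of [14] we find the whole trajectory for all $\delta\le\delta_c\approx0.6187$. We also show that the minimum admission price is discontinuous at $\delta_c$ (Theorem 3).

### 1.2 Related Work

*Serial monopoly.* The closest works are [12] and [14]. Nisan determines the minimum admission price for $\delta=1$. Penna and Schneider give upper and lower bounds for $\delta<1$, and exhibit kinked demand curves for which the price is constant. For demand $1-p$ and unit supply, their upper bound applies when $\delta>11/12$. At $\delta=1/2$ they prove the lower bound $1/4$ and report the simulated value $0.363$. Our formulas for pent-up demand build on the bookkeeping in these two papers. To our knowledge, the classification of the price sequence is new.

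*Other price dynamics.* Periodic sales driven by accumulating low-value buyers go back to Conlisk, Gerstner and Sobel [2], who consider one forward-looking seller. Leonardos et al. [10] show that the base fee of EIP-1559 can be chaotic for large step sizes.

*Dynamical systems.* Generic piecewise injective contractions have only periodic attractors [7]. That theorem does not apply here, but it is one reason to expect cycles. The sequences we find are of Toeplitz type [6]. They have the doubling pattern that the logistic family exhibits at the accumulation point of its bifurcations [4], but here no parameter has to be tuned. Our record times are analogous to the cutting times of kneading theory [5]. Two external results are used, both only in Section 4: Mahler's transcendence theorem [11,13] and the description of contracted rotations [1,3,8].

## 2 Model

We use the model of [14], with supply $s>0$ and patience $\delta\in(0,1)$.

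- *Daily demand.* In each round, a mass $Q(p)$ of new transactions is willing to pay at least $p$. The function $Q:[0,\infty)\to[0,\infty)$ is continuous, non-increasing and not identically zero, and $pQ(p)\to0$ as $p\to\infty$.
- *Total demand.* In round $t\ge1$ it is $D_t=Q+\delta Z_{t-1}$, where $Z_0=0$.
- *Monopolist.* The price $p_t$ maximizes $p\min(s,D_t(p))$. Throughout the paper, ties go to the highest price. We put $q_t=D_t(p_t)$ and $\mathtt{REV}_t=p_tq_t$. By continuity, $q_t\le s$.
- *Pent-up demand.* What remains is $Z_t=(D_t-q_t)^+$.

**Key quantities.** The monopolist price and quantity are $p_{mon}=p_1$ and $q_{mon}=q_1$, and $p_{ser}=p_{mon}q_{mon}/s$. As in [12,14],
$$p_{ser}\le p_t\le p_{mon}\qquad\text{for all }t.$$
Indeed, a price below $p_{ser}$ cannot earn $\mathtt{REV}_1$, and no demand accumulates above $p_{mon}$. We write
$$A=\frac1{1-\delta},\qquad a_t=A(1-\delta^t),\qquad \rho(p)=pQ(p),\qquad h(p)=-pQ'(p).$$

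A price $b$ is an *admission price* if the times with $p_t\le b$ recur with bounded gaps. We define $p_{map}$ as the infimum of the admission prices, because the minimum need not exist.

**Definition 1.** The demand $Q$ is *revenue-concave* if it is $C^2$ on $(0,p_{mon})$ and $\rho''<0$ there.

In this case $h=Q-\rho'>0$ on $(0,p_{mon})$, since $\rho$ is strictly concave and $\rho(0)=0$.

*Remark 1.* The definition covers linear demand, and the curves $Q_\epsilon$ of [14] for $\epsilon>0$ and $s\ge1/2$. When $q_{mon}<s$, it also covers every $C^2$ demand with $Q'<0$ and strictly increasing virtual value $p+Q/Q'$. For such a curve, $\rho'>0$ below $p_{mon}$ and $Q''\le2Q'^2/Q$, so $\rho''\le2Q'\rho'/Q<0$.

**Definition 2.** Let $S_0=1$ and $r_n=p_{S_n}$. Let $S_{n+1}$ be the first $t>S_n$ with $p_t<r_n$, or $\infty$ if there is none. Block $S_n$ is the $n$-th *record*, and $k_n=S_{n+1}-S_n$. A block $t$ is *full* if $q_t=s$ and *slack* otherwise.

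*Example 1.* For $Q(p)=(1-p)^+$, $s=1$ and $\delta=1/2$, the prices begin
$$\tfrac12,\ \tfrac5{12},\ \tfrac12,\ \tfrac38,\ \tfrac12,\ \tfrac5{12},\ \tfrac12,\ \tfrac{99}{272},\ \tfrac12,\ \tfrac5{12},\ \tfrac12,\ \tfrac38,\ \dots$$
By Theorem 3, the records occur at times $1,2,4,8,\dots$. The record prices from time $8$ on differ by less than $0.001$, so a plot looks periodic.

## 3 The Long-Run Price Dynamics

We begin with a property that needs no smoothness. Let $W(b)=\inf\{t:p_t\le b\}$.

**Proposition 1.** *For every $Q$, $s$ and $\delta$ the following holds.*

1. *If $S_n<t<S_{n+1}$, then $(p_t,q_t)=(p_{t-S_n},q_{t-S_n})$. Hence every block has the price and quantity of some record.*
2. *If $W(b)<\infty$, then any $W(b)$ consecutive blocks include one with price at most $b$. Hence $W(b)$ is the worst-case waiting time of bid $b$, and $p_{map}=\inf_tp_t$.*

The order of the prices is therefore determined by the record times. Our main result classifies them.

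**Theorem 1.** *Let $Q$ be revenue-concave. For every $s>0$ and $\delta\in(0,1)$, exactly one of the following holds.*

- **(P) Periodic.** *There are finitely many records, and the prices are periodic from the first block on. Either they are constant or the last record is full.*
- **(D) Doubling.** *There are infinitely many records. For all large $n$, record $n$ is slack and $S_{n+1}=2S_n$.*
- **(S) Saturated.** *Infinitely many records are full. In this case $s\,p_{map}=\mathtt{REV}_t$ for some $t$, or $h(p_{map})=(1-\delta)s$.*

*Proof Idea.* The full proof is in Appendix A.1. Suppose that the replay reaches a slack record price. Marginal revenue there was zero on the first visit, and now there is extra backlog just below it, so the producer undercuts. This gives $S_{n+1}\le2S_n$.

The difficulty is that the replay can be interrupted earlier, at any step where a low price was almost optimal. We call such steps *threats*. We show that eventually their number cannot increase from one record to the next, and that it decreases at every early interruption. So only finitely many early interruptions occur. ∎

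**Corollary 1.** *Let $Q$ be revenue-concave and differentiable at $p_{mon}$. If no block is full, and in particular if $s\ge Q(0)/(1-\delta)$, then (D) holds.*

We next describe the doubling regime. Let $\nu(m)$ be the exponent of $2$ in $m$.

**Theorem 2.** *Let $Q$ be revenue-concave and assume (D). Choose $N\ge1$ such that record $n$ is slack and $S_{n+1}=2S_n$ for all $n\ge N$, and put $T=S_N$.*

1. *We have $p_t=p_{t\bmod T}$ if $T\nmid t$, and $p_{mT}=r_{N+\nu(m)}$ for $m\ge1$. The prices are not asymptotic to any periodic sequence.*
2. *For $n\ge N$,*
$$\rho'(r_{n+1})=\rho'(r_n)+\frac{\delta^{S_n}}{1+\delta^{S_n}}\,h(r_n).\tag{1}$$
*Consequently $r_n-p_{map}\sim\dfrac{h(p_{map})}{|\rho''(p_{map})|}\,\delta^{S_n}$.*
3. *A bid of exactly $p_{map}$ is never included. As $\xi\downarrow0$, the ratio $W(p_{map}+\xi)/\log_{1/\delta}(1/\xi)$ has lower limit $1$ and upper limit $2$.*

With large blocks, the cascade does not depend on starting from an empty mempool.

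**Proposition 2.** *Let $Q$ be revenue-concave and differentiable at $p_{mon}$, and let $s\ge Q(0)/(1-\delta)$. Let $\hat p_t$ be the prices obtained from any continuous non-increasing backlog $\hat Z_0$ with bounded support. Then $\liminf_t\hat p_t=p_{map}$, and every $r_n$ has the same limiting frequency in $(\hat p_t)$ as in $(p_t)$.*

The last three results are proved in Appendix A.2.

## 4 Linear Demand

In this section $Q(p)=(1-p)^+$. The proofs are in Appendix A.3.

### 4.1 The Exact Minimum Admission Price

Define
$$F(z)=\prod_{i\ge0}\Big(1+\frac{z^{2^i}}2\Big),\qquad Y(z)=\frac12+\frac{F(z)-1}{z}.$$
The equation $Y(z)=(1-z)^{-1/2}$ has a unique solution $\delta_c$ in $(0,5/8]$, and numerically $\delta_c\approx0.6187$.

**Theorem 3.** *For $Q(p)=(1-p)^+$ the following holds.*

1. *In case (D), and in particular for $s\ge1/(1-\delta)$, we have $p_{map}=p_T(1-\delta^T)F(\delta^T)$, with $T$ as in Theorem 2. This number is transcendental if $\delta$ and $s$ are algebraic.*
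2. *If $s\ge1$ and $\delta\le\delta_c$, then for every $t$*
$$p_t=\frac12\prod_{0\le i<\nu(t)}\frac{1+\delta^{2^i}/2}{1+\delta^{2^i}},\qquad\text{and so}\qquad p_{map}=\frac{1-\delta}2F(\delta).\tag{2}$$
3. *If $s\ge1$ and $\delta_c<\delta\le5/8$, then the formula for $p_t$ first fails at an odd record time, which tends to infinity as $\delta\downarrow\delta_c$. Moreover,*
$$\limsup_{\delta\downarrow\delta_c}p_{map}(\delta)\le\tfrac12\sqrt{1-\delta_c}<p_{map}(\delta_c).$$

*Remark 2.* At $\delta=1/2$, formula (2) gives $0.36325\ldots$, in agreement with the experiment in [14, Remark 4]. At $\delta_c$ the minimum admission price drops from about $0.323$ to at most $0.309$. By item 3, a simulation of any fixed length misses this drop for $\delta$ slightly above $\delta_c$.

### 4.2 Small Blocks

The other two regimes also occur for linear demand.

**Proposition 3.** *Let $Q(p)=(1-p)^+$ and $1<4s^2\le1+\delta$. Then every block either has price $1/2$ or is full. Put $\zeta_t=Z_t(p_{ser})/(s-\frac12)$. Block $t$ is full if and only if $\delta\zeta_{t-1}+\frac1{2s}>1$, and*
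$$\zeta_t=\delta\zeta_{t-1}+\frac1{2s}-\mathbf 1[\text{block }t\text{ is full}].$$
*For each $\delta$, there are uncountably many $s$ in this range for which (S) holds and full blocks have irrational frequency.*

*Example 2.* Let $\delta=1/2$ and $s=3/5$. Starting from $\zeta_0=0$, induction gives $\zeta_{2j}\in[0,1/3)$ and $\zeta_{2j+2}=(1+\zeta_{2j})/4$, and exactly the even blocks are full. The replay of a full block is never undercut (Lemma 3). So the prices alternate between $1/2$ and $13/30$, and (P) holds.

## 5 Conclusion and Future Work

For revenue-concave demand with no kink at the monopolist price, a price cycle is possible only if some block is full. Otherwise the prices follow a period-doubling cascade, at every level of patience $\delta\in(0,1)$.

Three questions remain open. First, we have not shown that the parameters giving (S) have measure zero for general demand. Second, our proof gives no bound on the time $T$ at which doubling starts, and Theorem 3 shows that no bound can be locally uniform in $\delta$. Third, Proposition 1 also holds for $\delta=1$, but our counting argument needs $\delta<1$. It would be interesting to classify the record times for patient users.

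## A Postponed Proofs

### A.1 Proofs of Proposition 1 and Theorem 1

**Overview.** Lemmas 1–4 describe the demand and the optimality conditions at a record. Lemma 5 bounds from below the price drop between consecutive slack records. Lemmas 6 and 7 use this bound to count threats.

**Detailed proof.** Put $b_1=0$, $b_{t+1}=\delta(b_t+q_t)$ and $G_t(p)=a_t\rho(p)-b_tp$.

**Lemma 1.** *We have $a_tQ-b_t\le D_t\le a_tQ$, and the first inequality is an equality for $p\le\min_{j<t}p_j$. In particular, $pD_t(p)=G_t(p)$ for $p\le r_n$ and $t\le S_{n+1}$, and*
$$Z_{S_n}=a_{S_n}\,(Q-Q(r_n))^+.\tag{3}$$

*Proof.* Use induction in $D_{t+1}=Q+\delta(D_t-q_t)^+$. The positive part lies between $D_t-q_t$ and $D_t$, and it equals $D_t-q_t$ for $p\le p_t$. For (3), subtract $q_{S_n}=D_{S_n}(r_n)$ from $D_{S_n}$. ∎

In the next lemma, hats refer to the dynamics started from any backlog as in Proposition 2, possibly the empty one.

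**Lemma 2.** *Let $\tau,k\ge1$, and suppose that $\hat p_{\tau+j}\ge\hat p_\tau$ for $1\le j<k$. Then $(\hat p_{\tau+j},\hat q_{\tau+j})=(p_j,q_j)$ for these $j$, and*
$$\hat D_{\tau+k}=D_k+\delta^k\hat Z_\tau.$$

*Proof.* For $k=1$ this is the definition. Suppose that $\hat D_{\tau+j}=D_j+\delta^j\hat Z_\tau$ and $\hat p_{\tau+j}\ge\hat p_\tau$.

The objective at time $\tau+j$ is everywhere at least the objective at time $j$. The two agree on $[\hat p_\tau,\infty)$, where $\hat Z_\tau=0$, and this interval contains $\hat p_{\tau+j}$. So the two maxima are equal, and each of $p_j$ and $\hat p_{\tau+j}$ is optimal in both problems. By the tie-breaking rule they coincide, and then so do the quantities.

Since $\hat Z_\tau$ vanishes above $p_j$, we get $\hat Z_{\tau+j}=Z_j+\delta^j\hat Z_\tau$. This gives the formula for $j+1$. ∎

*Proof of Proposition 1.* Item 1 is Lemma 2 with $\tau=S_n$. For item 2, let $W=W(b)$. The first $W$ blocks include a price at most $b$. Now let $p_\tau\le b$. If the next $W$ prices all exceeded $b$, Lemma 2 would give $p_{\tau+W}=p_W\le b$, a contradiction. ∎

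From now on we use Lemma 2 in the form
$$D_{S_n+k}=D_k+\delta^kZ_{S_n}\quad(1\le k\le k_n),\qquad \mathtt{REV}_{S_n+k}=\mathtt{REV}_k\quad(1\le k<k_n).\tag{4}$$
When record $n+1$ exists, put $\Delta_n=Q(r_{n+1})-Q(r_n)$.

**Lemma 3.** *If record $n+1$ exists, then block $k_n$ is slack, and*
$$0<\mathtt{REV}_{S_{n+1}}-\mathtt{REV}_{k_n}\le A\,r_{n+1}\Delta_n.$$

*Proof.* We have $p_{k_n}\ge r_n>r_{n+1}$. By (4), the price $p_{k_n}$ earns at least $\mathtt{REV}_{k_n}$ at time $S_{n+1}$. It is not optimal there, because ties go to the highest price. This proves the first inequality, and the second follows from (3) and (4). If block $k_n$ were full, we would have $\mathtt{REV}_{k_n}\ge sr_n>sr_{n+1}\ge\mathtt{REV}_{S_{n+1}}$. ∎

For the rest of this subsection, $Q$ is revenue-concave.

**Lemma 4.** *Consider record $n$, where either $n\ge1$, or $n=0$ and $Q$ is differentiable at $p_{mon}$. Then $q_{S_n}=\min(s,a_{S_n}h(r_n))$. If the record is slack, then also:*

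1. *$G_{S_n}'(r_n)=0$.*
2. *For every $c>0$ and all $p<r_n$ close enough to $r_n$,*
$$p\min\big(s,\,D_{S_n}(p)+c\,(Q(p)-Q(r_n))\big)>\mathtt{REV}_{S_n}.$$
3. *$k_n\le S_n$.*

*Proof.* By Lemma 1, $pD_{S_n}(p)=G_{S_n}(p)$ near $r_n$, and $G_{S_n}'(r_n)=q_{S_n}-a_{S_n}h(r_n)$. The supply constraint does not restrict higher prices, so this derivative is at most zero. If the record is slack, the constraint does not restrict slightly lower prices either, and the derivative is zero. This gives the formula for $q_{S_n}$ and item 1. It also gives $h(r_n)>0$ when $n=0$.

The left side in item 2 equals $\mathtt{REV}_{S_n}$ at $r_n$, where its derivative is $-c\,h(r_n)<0$. This proves item 2. If $k_n>S_n$, then (3) and (4) with $k=S_n$ contradict item 2. ∎

**Standing assumption for Lemmas 5–7.** There are infinitely many records, and all but finitely many are slack. We take $n\ge1$ large enough that all records from $n$ on are slack, so that $k_n\le S_n$. Let
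$$r=\lim_nr_n\in(0,p_{mon}),\qquad \kappa=-\rho''(r)>0,\qquad \gamma=\frac{h(r)^2}{2\kappa}>0.$$
All $o(\cdot)$ terms refer to $n\to\infty$. Note that $\Delta_n=o(1)$. Put
$$\varepsilon_n=\delta^{k_n},\qquad \sigma_n=\mathtt{REV}_{k_n}-G_{k_n}(r_{n+1}).$$
Thus $\sigma_n$ is what producer $k_n$ would have lost by posting the price $r_{n+1}$.

**Lemma 5.** *We have*
$$G_{k_n}'(r_{n+1})=A\varepsilon_n\big(h(r)+o(1)\big),\qquad \sigma_n\ge A\varepsilon_n^2\big(\gamma-o(1)\big),\qquad r\Delta_n\ge\varepsilon_n\big(\gamma-o(1)\big).$$

*Proof.* By (3) and (4), on $[0,r_n]$ we have
$$G_{S_{n+1}}(p)=G_{k_n}(p)+\varepsilon_na_{S_n}\,p\,(Q(p)-Q(r_n)).\tag{5}$$
The derivative vanishes at $r_{n+1}$, so $G_{k_n}'(r_{n+1})=\varepsilon_na_{S_n}(h(r_{n+1})-\Delta_n)$. This is the first claim.

Evaluating (5) at $r_{n+1}$ and using Lemma 3 gives $\sigma_n\le A\varepsilon_nr_{n+1}\Delta_n$. For $x\ge0$ we have $D_{k_n}(r_{n+1}+x)\le q_{S_{n+1}}\le s$, so Lemma 1 gives $\mathtt{REV}_{k_n}\ge G_{k_n}(r_{n+1}+x)$. Hence
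$$G_{k_n}(r_{n+1}+x)-G_{k_n}(r_{n+1})\le\sigma_n\le A\varepsilon_nr_{n+1}\Delta_n\qquad(x\ge0).\tag{6}$$

Suppose that $k_n=k$ for infinitely many $n$. In the limit, (6) gives $G_k(r+x)\le G_k(r)$ for all $x\ge0$, while the first claim gives $G_k'(r)>0$. This is impossible, so $k_n\to\infty$.

Now take $x=\varepsilon_nh(r)/\kappa=o(1)$. On $[r_{n+1},r_{n+1}+x]$ we have $G_{k_n}''=a_{k_n}\rho''=-A\kappa+o(1)$. By Taylor's theorem, the left side of (6) is $A\varepsilon_n^2(\gamma+o(1))$. The other two claims follow. ∎

For $k\ge1$ and $p\in[r,r_n]$, define
$$U_{k,n}(p)=D_k(p)+\delta^kA\,(Q(p)-Q(r_n)).$$
This is the demand at step $k$ of a replay in which the backlog below $r_n$ has been accumulating forever. We call $k$ a *threat at stage $n$* if
$$p\min(s,U_{k,n}(p))>\mathtt{REV}_k\quad\text{for some }p\in[r,r_n].$$
Let $L_n$ be the set of threats at stage $n$ that lie in $\{1,\dots,S_n\}$.

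**Lemma 6.** *The following holds.*

1. *A threat at stage $n+1$ is a threat at stage $n$.*
2. *Both $k_n$ and $S_n$ belong to $L_n$.*
3. *If $1\le k<k_n$ and $S_n+k$ is a threat at stage $n$, then so is $k$.*

*Proof.* Item 1 holds because $U_{k,n+1}\le U_{k,n}$ on $[r,r_{n+1}]$.

For item 2, equations (3) and (4) give $U_{k_n,n}\ge D_{S_{n+1}}$ on $[r,r_n]$. By Lemma 3, the price $r_{n+1}$ then shows that $k_n$ is a threat. Item 2 of Lemma 4 shows that $S_n$ is a threat.

For item 3, the identity $a_{S_n}+\delta^{S_n}A=A$, together with (3) and (4), gives $U_{S_n+k,n}=U_{k,n}$. Also $\mathtt{REV}_{S_n+k}=\mathtt{REV}_k$. ∎

**Lemma 7.** *For all large $n$, none of $1,\dots,k_n$ is a threat at stage $n+1$, and neither is $S_n$.*

*Proof.* We distinguish three cases. In the last two we use the following fact. If $H''\le-\mu<0$ on an interval containing $p_0$, then on that interval
$$H\le H(p_0)+\frac{H'(p_0)^2}{2\mu}.\tag{7}$$

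*Case $k<k_n$.* For $p\in[r,r_{n+1}]$, equations (3) and (4) give
$$D_{S_n+k}(p)-U_{k,n+1}(p)=\delta^kA\Big[\Delta_n-\delta^{S_n}\big(Q(p)-Q(r_n)\big)\Big].$$
The bracket does not depend on $k$. We have $\delta^{S_n}\le\varepsilon_n$ and $0\le Q(p)-Q(r_n)\le Q(r)-Q(r_n)=o(1)$. By Lemma 5, the bracket is therefore positive for large $n$. Hence
$$p\min(s,U_{k,n+1}(p))\le\mathtt{REV}_{S_n+k}=\mathtt{REV}_k.$$

*Case $k=k_n$.* On $[r,r_{n+1}]$, let
$$H(p)=pU_{k,n+1}(p)=G_k(p)+\varepsilon_nA\,p\,(Q(p)-Q(r_{n+1})).$$
Then $H''=(a_k+\delta^kA)\rho''=-A\kappa+o(1)$ and $H(r_{n+1})=\mathtt{REV}_k-\sigma_n$. By Lemma 5,
$$H'(r_{n+1})=G_k'(r_{n+1})-\varepsilon_nA\,h(r_{n+1})=o(\varepsilon_n).$$
So (7) gives $H\le\mathtt{REV}_k-\sigma_n+o(\varepsilon_n^2)$. By Lemma 5 again, this is less than $\mathtt{REV}_k$ for large $n$.

*Case $k=S_n>k_n$.* Put $\eta=\delta^{S_n}$, so that $\eta\le\delta\varepsilon_n$. On $[r,r_n]$, let $H(p)=pU_{k,n}(p)$. Again $H''=-A\kappa+o(1)$. We have $H(r_n)=\mathtt{REV}_k$, and $H'(r_n)=-\eta A\,h(r_n)$ by Lemma 4. So (7) gives
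$$H\le\mathtt{REV}_k+A\eta^2(\gamma+o(1)).$$
For $p\in[r,r_{n+1}]$, Lemma 5 now yields
$$pU_{k,n+1}(p)=H(p)-\eta A\,p\,\Delta_n\le\mathtt{REV}_k+A\eta\,\varepsilon_n\big(\delta\gamma-\gamma+o(1)\big).$$
Since $\delta<1$, this is less than $\mathtt{REV}_k$ for large $n$. ∎

*Proof of Theorem 1.* The three alternatives are mutually exclusive, so it suffices to show that one of them holds.

*Finitely many records.* Let $S_n$ be the last one. By Proposition 1 the prices have period $S_n$. If $n=0$ they are constant. If $n\ge1$, the record is full by item 3 of Lemma 4. So (P) holds.

*Infinitely many records, of which finitely many are full.* For large $n$, define $\phi:L_{n+1}\to L_n$ by
$$\phi(t)=\begin{cases}t&\text{if }t\le S_n,\\ t-S_n&\text{if }t>S_n.\end{cases}$$
By Lemma 6, its values do lie in $L_n$. The second branch takes values in $\{1,\dots,k_n\}$. By Lemma 7, the first branch takes values strictly between $k_n$ and $S_n$. So $\phi$ is injective, and if $k_n<S_n$ it misses the element $S_n$ of $L_n$. Therefore
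$$|L_{n+1}|\le|L_n|-\mathbf 1[k_n<S_n]\qquad\text{for all large }n.$$
The sets $L_n$ are finite, so $k_n<S_n$ happens only finitely often. Thus $S_{n+1}=2S_n$ for all large $n$, and (D) holds.

*Infinitely many full records.* By Proposition 1, $r_n\to p_{map}$. If infinitely many records are also slack, the formula for $q_{S_n}$ in Lemma 4 gives $A\,h(p_{map})=s$.

Otherwise $\mathtt{REV}_{S_n}\to s\,p_{map}$, and Lemma 3 gives $\mathtt{REV}_{k_n}\to s\,p_{map}$. Each block $k_n$ is slack, so it repeats one of the finitely many slack records. Hence $\mathtt{REV}_{k_n}$ takes finitely many values, and one of them is $s\,p_{map}$. So (S) holds. ∎

### A.2 Remaining Proofs for Section 3

*Proof of Corollary 1.* If $s\ge AQ(0)$, then $q_t\le a_tQ(0)<s$, so no block is full. If no block is full, then Lemma 4 shows that every record is followed by another. This excludes (P) and (S). ∎

*Proof of Theorem 2.* If $2^jT<t<2^{j+1}T$, then $p_t=p_{t-2^jT}$ by Proposition 1. This subtraction preserves $t\bmod T$, and it preserves $\nu(t/T)$ when $T\mid t$. The formulas in item 1 follow by induction. Every $r_n$ occurs infinitely often, so the prices have infinitely many limit points. They are therefore not asymptotic to a periodic sequence.

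For item 2, let $n\ge N$ and $\varepsilon=\delta^{S_n}$. By Lemma 4, $G_{S_n}'=a_{S_n}(\rho'-\rho'(r_n))$. Differentiating (5) at $r_{n+1}$ gives
$$(1+\varepsilon)\rho'(r_{n+1})=\rho'(r_n)+\varepsilon Q(r_n).$$
This is (1), because $Q=\rho'+h$. By the mean value theorem, $r_n-r_{n+1}\sim(h(r)/\kappa)\delta^{S_n}$. Summing over the later records proves the asymptotic formula, since $\sum_{j\ge0}\delta^{2^jS_n}\sim\delta^{S_n}$.

For item 3, all prices exceed $p_{map}$. If $p_{map}+\xi\in[r_n,r_{n-1})$, then $W(p_{map}+\xi)=S_n$. By item 2, $\log_{1/\delta}(1/\xi)$ then ranges over an interval with endpoints $S_n/2+O(1)$ and $S_n+O(1)$. ∎

*Proof of Proposition 2.* By Corollary 1, the dynamics from the empty mempool satisfies (D). Write $r=p_{map}$, and define $\hat S_n$, $\hat r_n$ and $\hat k_n$ as in Definition 2. If $(\hat p_t)$ has a last record, then by Lemma 2 it continues with $p_1,p_2,\dots$ forever, and we are done.

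Otherwise $\hat r_n\downarrow\hat r\ge p_{ser}$. As in Lemma 1, $\hat D_t$ differs from $a_tQ+\delta^t\hat Z_0$ by a constant below all earlier prices. Hence
$$\hat Z_{\hat S_n}\to A\,(Q-Q(\hat r))^+\quad\text{uniformly}.\tag{8}$$

We claim that $\hat k_n\to\infty$. Suppose that $\hat k_n=k$ infinitely often. By Lemma 2 and (8), $\hat r$ maximizes
$$\Phi(p)=p\big[D_k(p)+\delta^kA\,(Q(p)-Q(\hat r))^+\big].$$
The supply constraint can be dropped here, because the bracket is at most $AQ(0)\le s$. It follows that $\hat r$ also maximizes $pD_k(p)$. So $\hat r\le p_{mon}$, and $h(\hat r)$ exists and is positive.

By its recursion, $D_k$ is a convex function of $Q$. A supporting line gives a constant $c$ such that
$$g(p):=p\big[D_k(\hat r)+c\,(Q(p)-Q(\hat r))\big]\le pD_k(p).$$
Both $g$ and $g+\delta^kA\,p\,(Q-Q(\hat r))$ lie below $\Phi$ and touch it at its maximizer $\hat r$. So both have derivative zero there. This forces $h(\hat r)=0$, a contradiction, and the claim follows.

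By Lemma 2, $(\hat p_t)$ thus consists of initial segments of $(p_t)$, with lengths tending to infinity, separated by single blocks. By Theorem 2, each set $\{t:p_t=r_n\}$ is periodic. Hence the limiting frequencies agree. It also follows that $\hat r\le r$.

Suppose that $\hat r<r$. For large $n$, put $p=\hat r_{n+1}<r$ and $k=\hat k_n$, and choose $j$ with $k_j>k$. By (4) and Lemma 2,
$$p\big(D_k(p)+\delta^kZ_{S_j}(p)\big)\le\mathtt{REV}_k\le p\big(D_k(p)+\delta^k\hat Z_{\hat S_n}(p)\big).$$
Thus $\hat Z_{\hat S_n}(p)\ge Z_{S_j}(p)\ge Q(p)-Q(r)$. Letting $n\to\infty$ and using (8), we get $Q(\hat r)\le Q(r)$. This is false, since $Q$ is strictly decreasing on $(0,p_{mon})$. So $\liminf_t\hat p_t=\hat r=r$. ∎

### A.3 Proofs for Linear Demand

*Proof of Theorem 3, item 1.* Here $\rho'(p)=1-2p$ and $h(p)=p$, so (1) reads
$$r_{n+1}=r_n\,\frac{1+\delta^{S_n}/2}{1+\delta^{S_n}}.$$
The product formula follows from $\prod_{i\ge0}(1+z^{2^i})=1/(1-z)$.

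Every $p_t$ and $q_t$ lies in $\mathbb Q(\delta,s)$, by induction. Indeed, each block either repeats an earlier one or is a record, and by Lemma 4 a record price solves $a_t(1-p)-b_t=\min(s,a_tp)$.

We use the following case of Mahler's theorem [11], [13, Chapter 1]. *Let $f\in\mathbb Q[[z]]$ converge in the unit disc, be transcendental over $\mathbb C(z)$, and satisfy $f(z)=P(z)f(z^2)$ with $P\in\mathbb Q[z]$. If $\alpha$ is algebraic, $0<|\alpha|<1$, and $P(\alpha^{2^i})\ne0$ for all $i\ge0$, then $f(\alpha)$ is transcendental.*

We have $F(z)=(1+z/2)F(z^2)$. If $F$ were algebraic, then $F(z)\sim c(1-z)^e$ as $z\uparrow1$, with $c\ne0$ and $e$ rational. The functional equation would give $2^e=2/3$, which is impossible. So the theorem applies with $\alpha=\delta^T$. ∎

**Lemma 8.** *There is $\delta_c\in(1/2,5/8)$ such that $Y(z)-(1-z)^{-1/2}$ is negative on $(0,\delta_c)$ and positive on $(\delta_c,5/8]$.*

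*Proof.* The coefficient of $z^n$ in $F$ is $2^{-d(n)}$, where $d(n)$ is the binary digit sum of $n$. So the difference equals $z^2E(z)$, where
$$E(z)=\sum_{n\ge2}e_nz^{n-2},\qquad e_n=2^{-d(n+1)}-4^{-n}\binom{2n}n.$$
The coefficients $e_2,\dots,e_7$ are $-\frac18,\frac3{16},-\frac3{128},\frac1{256},-\frac{103}{1024},\frac{595}{2048}$. Also $e_8,e_9>0$, and $e_n>-\frac15$ for $n\ge10$. Therefore
$$E'(z)\ge\Big(\frac3{16}-\frac{3z}{64}-\frac{103z^3}{256}\Big)+z^4\Big(\frac{2975}{2048}-\frac15\sum_{m\ge8}mz^{m-5}\Big).$$
Both brackets decrease in $z$, and at $z=5/8$ they exceed $0.05$ and $0.19$ respectively. So $E$ is strictly increasing on $[0,5/8]$. Finally, $Y(1/2)=1.406\ldots<\sqrt2$ and $Y(5/8)=1.6338\ldots>\sqrt{8/3}$. ∎

*Proof of Theorem 3, items 2 and 3.* Let $\delta\le5/8$ and $s\ge1$. Put
$$u_n=\frac12\prod_{0\le i<n}\Big(1+\frac{\delta^{2^i}}2\Big),\qquad u=\frac{F(\delta)}2,\qquad \pi_n=\frac{u_n}{a_{2^n}}.$$
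The prices claimed in (2) are $\pi_{\nu(t)}$, and $\pi_n$ decreases strictly to $u/A$. Note that $F(\delta)<2$ and $Y(\delta)<2$.

*Step 1: the mempool under the claimed prices.* Let $y_t$ be the value of $D_t(0)$ when these prices are imposed. Block $2^n$ leaves mass $a_{2^n}\pi_n=u_n$, and the next $2^n-1$ prices do not reach it. Hence
$$y_1=1,\qquad y_{2^n+k}=y_k+\delta^ku_n\quad(1\le k\le2^n).\tag{9}$$
In particular $y_{2^n}=2u_n$. Also $y_{2^{j+1}-1}-y_{2^j-1}=2(u_{j+1}-u_j)/\delta$ for $j\ge1$, and summing gives $y_{2^j-1}\to Y(\delta)$.

Bids in $[\pi_i,\pi_{i-1})$ are served exactly at the multiples of $2^i$, and bids below $u/A$ are never served. So for odd $t$,
$$y_t=\frac12+\sum_{i\ge1}(\pi_{i-1}-\pi_i)\,a_{t\bmod2^i}+u(1-\delta^t).$$
Since $t\bmod2^i\le2^i-1$, comparison with the limit along $t=2^j-1$ gives
$$y_t\le Y(\delta)-u\delta^t\qquad(t\text{ odd}).\tag{10}$$

*Step 2: if $\delta\le\delta_c$, then $y_t^2<a_t$ for all odd $t\ge3$.* For $t=3$ we have $a_3-y_3^2=\delta^2(4-4\delta-\delta^2)/16>0$. For $t\ge5$, put $x=\delta^t$ and
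$$\theta=\frac{2u}{\sqrt A}=\prod_{i\ge0}\frac{1+\delta^{2^i}/2}{\sqrt{1+\delta^{2^i}}}.$$
Every factor exceeds $1$, and the first one alone gives $\theta^4>1+\delta^2/(2+2\delta)$. Since $\delta\le5/8$, we have $x\le\delta^5\le\delta^2/(2+2\delta+\delta^2)$. Thus $\theta^4(1-x)>1$, and the AM–GM inequality gives $\theta(1+\sqrt{1-x})>2$. Equivalently, $ux>\sqrt A\,(1-\sqrt{1-x})$. By (10) and Lemma 8,
$$y_t\le\sqrt A-ux<\sqrt{A(1-x)}=\sqrt{a_t}.$$

*Step 3: rescaling.* Let $t=2^mt'$ and $\delta'=\delta^{2^m}$. We have $u_{m+n}(\delta)=2u_m(\delta)u_n(\delta')$. Induction on $t'$ in (9) then gives $y_t(\delta)=2u_m(\delta)y_{t'}(\delta')$. Also $a_t(\delta)=a_{2^m}(\delta)a_{t'}(\delta')$. Hence
$$\frac{y_t^2}{4a_t}=\pi_mu_m\cdot\frac{y_{t'}(\delta')^2}{a_{t'}(\delta')}.\tag{11}$$

*Step 4: item 2.* We show by induction that $(p_t,q_t)=(\pi_{\nu(t)},u_{\nu(t)})$. This holds for $t=1$. Suppose that it holds before time $t$. By Lemma 1, $D_t(p)\ge y_t-a_tp$, with equality below all earlier prices. So a record at time $t$ earns at most $y_t^2/(4a_t)$. If $y_t<2$, then Lemma 4 shows that such a record is slack, with price $y_t/(2a_t)$ and quantity $y_t/2$.

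If $t=2^{n+1}$, then $t$ is a record by item 3 of Lemma 4. Since $y_t=2u_{n+1}<2$, its price and quantity are as claimed.

Otherwise $2^n<t<2^{n+1}$ for some $n$, and $t=2^mt'$ with $t'\ge3$ odd. By Lemma 3, a record at time $t$ would earn more than $\mathtt{REV}_{t-2^n}=\pi_mu_m$. If $\delta^{2^m}\le\delta_c$, this contradicts (11) and Step 2. Block $t$ then repeats block $t-2^n$, as claimed. This proves item 2.

*Step 5: item 3.* Let $\delta_c<\delta\le5/8$. By Lemma 8, $y_t^2>a_t$ for large $t=2^j-1$. If (2) held before such a time, the price $y_t/(2a_t)$ would earn more than $1/4$, so $p_t\ne1/2$. Hence (2) fails at some first time $t_*$.

Since $\delta^2<1/2<\delta_c$, Step 4 shows that $t_*$ is odd, that it is a record, and that $y_{t_*}^2>a_{t_*}$. For each fixed odd $t\ge3$, the strict inequality of Step 2 persists near $\delta_c$ by continuity. Hence $t_*\to\infty$ as $\delta\downarrow\delta_c$. By (10) we have $y_{t_*}<2$, and so
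$$p_{map}\le p_{t_*}=\frac{y_{t_*}}{2a_{t_*}}\le\frac{Y(\delta)}{2a_{t_*}}\longrightarrow\frac12\sqrt{1-\delta_c}.$$
At $\delta_c$ itself, $p_{map}=u/A=\frac\theta2\sqrt{1-\delta_c}$ with $\theta>1$. ∎

*Proof of Proposition 3.* Here $p_{mon}=q_{mon}=1/2$ and $p_{ser}=1/(4s)$. For $n\ge1$ we have $a_{S_n}h(r_n)\ge(1+\delta)/(4s)\ge s$, so record $n$ is full by Lemma 4. By Proposition 1, every block is either full or has price and quantity $1/2$.

By the tie-breaking rule, block $t$ is full exactly when it earns more than $1/4$. In that case $p_t>p_{ser}$, so $D_t(p_{ser})>s$. Conversely, if $D_t(p_{ser})>s$, then a price slightly above $p_{ser}$ earns more than $1/4$. The criterion and the recursion now follow from
$$\frac{D_t(p_{ser})-\frac12}{s-\frac12}=\delta\zeta_{t-1}+\frac1{2s}.$$

Consider the map $x\mapsto\delta x+\alpha\bmod1$ on $[0,1)$. Along every orbit, the steps with $\delta x+\alpha\ge1$ have the same limiting frequency, called the rotation number. It is a continuous non-decreasing function of $\alpha$ that maps $[0,1)$ onto $[0,1)$ ([1,3]; see [8, Theorem 3]).

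As $s$ varies, $\alpha=1/(2s)$ covers $[(1+\delta)^{-1/2},1)$. So the rotation number is irrational for uncountably many $s$. For these $s$, the orbit of $0$ never returns to $0$. The equality $\delta x+\alpha=1$ therefore never occurs along it, and the orbit is exactly $(\zeta_t)$. Full blocks thus have irrational frequency, which excludes (P). All records after the first are full, so (S) holds. ∎
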